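# Optimal Convergence Rates in Stochastic Stackelberg Games with and without Agent Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker who queries learning agents must wait for them $(i)$ to forget its previous action and $(ii)$ to average out their own noise. Frankel et al. (2025) reach a $d$-dimensional Stackelberg equilibrium to mean squared error $\varepsilon$ in $O(d^2/\varepsilon^2)$ epochs, or $O(d^4/\varepsilon^3)$ agent updates, provided the agents restart their step sizes in every epoch. We reduce these counts simultaneously to $O(1/\varepsilon+d\log(1/\varepsilon))$ epochs and $O(d^2/\varepsilon^{3/2})$ updates. Both are optimal as $\varepsilon\to0$. We then remove the restarts and determine what they are worth. Under stochastic gradient play with nonincreasing step sizes, the optimal number of updates is $\Theta(d^2\varepsilon^{-3/2}\log(1/\varepsilon))$, which is strictly more than a noisy value oracle would require. The logarithm persists with up to $d/16$ restarts, even if the decision-maker chooses the step sizes, and it disappears with $4d$ restarts.

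## 1. Introduction

A platform that changes a price or an incentive does not see the resulting equilibrium at once. It sees agents who move toward that equilibrium by noisy updates. The time needed to find the best action therefore depends on how the agents learn as well as on how many actions are tried.

Frankel et al. (2025) model this interaction as a stochastic Stackelberg game with strongly monotone followers. Their Theorem 4.9 and Corollary 4.10 show that a one-point derivative-free method finds an $\varepsilon$-approximate Stackelberg equilibrium in $O(d^2/\varepsilon^2)$ epochs. In their proof, epoch $t$ lasts on the order of $\varepsilon t$ updates, so the total is of order $d^4/\varepsilon^3$. The guarantee also requires noisy agents to restart a stage-wise algorithm in every epoch.

**Contributions.** We replace this guarantee by optimal ones and extend it to agents who never restart. The table lists the rates for small $\varepsilon$.

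| Agents | Resource | Frankel et al. | Upper bound here | Lower bound |
|---|---|---|---|---|
| Stage-wise | epochs | $d^2\varepsilon^{-2}$ | $\varepsilon^{-1}+d\log\frac1\varepsilon$ | $\varepsilon^{-1}$ |
| Stage-wise | updates | $d^4\varepsilon^{-3}$ | $d^2\varepsilon^{-3/2}$ | $d^2\varepsilon^{-3/2}$ |
| Gradient play, $4d$ restarts | updates | none | $d^2\varepsilon^{-3/2}$ | $d^2\varepsilon^{-3/2}$ |
| Gradient play, $0$ to $d/16$ restarts | updates | none | $d^2\varepsilon^{-3/2}\log\frac1\varepsilon$ | $d^2\varepsilon^{-3/2}\log\frac1\varepsilon$ |
| Gradient play, steps $k^{-\beta}$, $0<\beta<1$ | updates | none | $(d\varepsilon^{-3/2})^{1/\beta}$ | $\varepsilon^{-3/(2\beta)}$ |

*Controlling Epochs and Updates Together.* The rate $d^2\varepsilon^{-3/2}$ is known to be optimal for a noisy value oracle that can be queried anywhere (Akhavan et al., 2024; Zhang et al., 2026; Loginov et al., 2026). Theorem 4.1 attains it in agent updates, using only feasible actions, while the leading term of the epoch count is free of $d$.

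*Characterizing the Value of Restarts.* Theorems 4.2 and 4.4 give matching bounds for agents who restart rarely or never. The lower bound is our main technical contribution. It exceeds the oracle rate, so it cannot follow from an oracle lower bound. Together, the two theorems show that $\Theta(d)$ restarts are necessary and sufficient to reach that rate.

Appendix A discusses related work and identifies the borrowed techniques.

## 2. Preliminaries

We write $\mathbb B$ for the Euclidean unit ball and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The notation $O(\cdot)$ hides the constants in the assumptions below, but never $d$, $m$ or $\varepsilon$. The notation $O_d(\cdot)$ may also hide $d$.

### 2.1. The Stackelberg Game

**Agent Game.** An action $u\in\mathcal U\subset\mathbb R^d$ induces a convex game on a closed convex set $\mathcal X\subset\mathbb R^m$. Its vector of individual gradients is $\omega_u$, and its Nash equilibrium is $x^*(u)$. The decision-maker knows neither.

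**Assumption 2.1.** Each $\omega_u$ is $\mu$-strongly monotone and $L_{\mathsf a}$-Lipschitz. The map $x^*$ is $L_{\mathsf{eq}}$-Lipschitz, and the initial profile satisfies $\|x_0-x^*(0)\|\le R$.

**Decision-Maker's Objective.** Let $u^*$ minimize $\mathcal L(u)=\mathbb E_{\xi\sim\mathcal D_e}\ell(u,x^*(u),\xi)$ over $\mathcal U$. Then $(u^*,x^*(u^*))$ is the Stackelberg equilibrium.

**Assumption 2.2.**

- (a) The set $\mathcal U$ is closed and convex, with $b\mathbb B\subseteq\mathcal U\subseteq B\mathbb B$.
- (b) On $\mathcal U$ we have $\alpha I\preceq\nabla^2\mathcal L\preceq LI$, and $\nabla^2\mathcal L$ is $L_{\mathsf H}$-Lipschitz in operator norm.
- (c) The loss satisfies $|\ell|\le\ell_*$ and is $G$-Lipschitz in each of $u$ and $x$.

We enlarge $L_{\mathsf H}$ if needed so that $L_{\mathsf H}\ge\alpha/B$. These are the hypotheses of Frankel et al., except that we state Lipschitz continuity of $\ell$ explicitly. When $\mathcal X$ is compact or all of $\mathbb R^m$, it follows from their bounded loss and the Lipschitz gradient used in their appendix.

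In an *epoch*, the decision-maker holds one action for a chosen number of agent updates. It then observes the profile $x$ and one fresh sample $\xi$. It can evaluate its own loss $\ell$ at any triple. Remark 4.5 covers the case in which $\mathcal D_e$ depends on $u$.

### 2.2. Agent Algorithms

The first model records the two properties of the agents that Frankel et al. use.

**Definition 2.3.** The agents are *stage-wise* if there are constants $\rho<1$, $C_{\mathsf a}$ and $\sigma_{\mathsf a}$ such that the following hold for every action $u$ chosen from past information.

1. A one-update epoch satisfies $\|x^+-x^*(u)\|_{L^2}^2\le\rho^2\|x-x^*(u)\|_{L^2}^2+C_{\mathsf a}\sigma_{\mathsf a}^2$.
2. For $\delta\le\bar R$, an epoch of $\lceil C_{\mathsf a}(\log(2\bar R/\delta)+\sigma_{\mathsf a}^2/\delta^2)\rceil$ updates brings $\|x-x^*(u)\|_{L^2}$ from at most $\bar R$ to at most $\delta$.

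The second model is *stochastic gradient play*:
$$x_{k+1}=\operatorname{proj}_{\mathcal X}\big(x_k-\gamma_k(\omega_{u_k}(x_k)+\phi_k)\big),\qquad 0<\gamma_k\le\bar\gamma:=\frac{\mu}{2L_{\mathsf a}^2}.\tag{SGP}$$
Given the past, $\phi_k$ has mean zero and second moment at most $\sigma_{\mathsf a}^2$, where $\sigma_{\mathsf a}>0$. In this model the decision-maker observes $(x,\xi)$ after every update. A *restart* is an index $k$ with $\gamma_k>\gamma_{k-1}$. We write $\Gamma(i,k)=\sum_{l=i}^{k-1}\gamma_l$.

### 2.3. Challenges in Querying Learning Agents

Symmetric differences exploit a Lipschitz Hessian, but they leave $\mathcal U$ near its boundary. Shrinking $\mathcal U$ restores feasibility at the price of a first-order bias.

Challenge 1: *Can feasible actions yield a second-order accurate gradient when the agents' errors are biased?*

Large steps make agents forget quickly, while small steps suppress their noise. A restart lets them use both kinds for each new action.

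Challenge 2: *How much time is lost when the agents do not restart?*

## 3. Characterizing the Cost of a Gradient

A *probe at $u$ with tolerance $\delta$* holds $u$ until $\|x-x^*(u)\|_{L^2}\le\delta$. We first bound the length of a probe and then build a gradient from $4d$ probes. The proofs are in Appendix B.

### 3.1. Bounding the Length of a Probe

**Lemma 3.1.** *Suppose (SGP) runs from step $i$ to step $k$ under a fixed action $u$, with deterministic step sizes at most $\gamma$. Then*
$$\|x_k-x^*(u)\|_{L^2}^2\le e^{-\mu\Gamma(i,k)}\|x_i-x^*(u)\|_{L^2}^2+\gamma\sigma_{\mathsf a}^2/\mu .$$

This standard estimate gives two ways to carry out a probe from distance $\bar R$. Set $\gamma(\delta)=\min\{\bar\gamma,\mu\delta^2/(2\sigma_{\mathsf a}^2)\}$.

- A *constant probe* uses $\gamma(\delta)$ for at least $\log(2\bar R^2/\delta^2)/(\mu\gamma(\delta))$ updates.
- A *staged probe* chains constant probes with tolerances $\dots,4\delta,2\delta,\delta$. It takes $O(\log(2\bar R/\delta)+\delta^{-2})$ updates and at most one restart.

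In both cases, further updates at the last step size preserve the tolerance.

### 3.2. Estimating the Gradient from Feasible Actions

Fix $u\in\mathcal U$ and an accuracy $\eta\le\alpha B$. Set $\bar G=G(1+L_{\mathsf{eq}})$ and
$$h=\sqrt{\frac{\eta}{18L_{\mathsf H}B^2}}\le\frac12,\qquad \delta=\min\Big\{1,\frac{\eta hb}{8G\sqrt d}\Big\},\qquad n=\Big\lceil\frac{162\bar G^2}{\eta^2}\Big\rceil.\tag{1}$$
For $v\in\mathbb B$ and $s\in[0,1]$, the point $P_s(v)=(1-s)u+sbv$ lies in $\mathcal U$. For a function $F$ on $\mathcal U$, define
$$\Delta F(v)=\frac{4\big[F(P_h(v))-F(P_h(-v))\big]-\big[F(P_{2h}(v))-F(P_{2h}(-v))\big]}{4hb}.$$

The procedure $\mathtt{Grad}(u,\eta)$ is as follows.

1. Draw a uniformly random orthonormal basis $v_1,\dots,v_d$.
2. Probe the $4d$ points $P_h(\pm v_i)$ and $P_{2h}(\pm v_i)$ with tolerance $\delta$. During the first probe, spend $n$ additional one-update epochs collecting samples $\xi_1,\dots,\xi_n$.
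3. For each probed point $u'$ with response $x'$, set $\widehat F(u')=\frac1n\sum_s\ell(u',x',\xi_s)$.
4. Return $\widehat g=\sum_i\Delta\widehat F(v_i)\,v_i$.

The agents are queried afresh at each point. Only the samples of $\xi$ are shared.

**Proposition 3.2.** *Under Assumptions 2.1 and 2.2, for every $u$ chosen from past information, $\|\widehat g-\nabla\mathcal L(u)\|_{L^2}\le\eta$.*

## 4. Controlling the Total Number of Updates

The decision-maker runs projected gradient descent with geometrically increasing accuracy. Throughout, $\varepsilon\le\frac12\min\{1,B^2\}$.

**Algorithm 1.** Set $\bar u_0=0$, $r_t=B(1-\frac{\alpha}{2L})^t$ and $\eta_t=\alpha r_t/2$. Iterate
$$\bar u_{t+1}=\operatorname{proj}_{\mathcal U}\big(\bar u_t-\mathtt{Grad}(\bar u_t,\eta_t)/L\big).$$
At the first $N$ with $r_N^2\le\varepsilon$, output $\widehat u=\bar u_N$ and deploy it for one last probe.

The upper bounds below are proved in Appendix C and the lower bounds in Appendix D.

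### 4.1. Stage-Wise Agents

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold and the agents are stage-wise. Algorithm 1 deploys only actions in $\mathcal U$, and it ends with*
$$\mathbb E\|\widehat u-u^*\|^2\le\varepsilon,\qquad \mathbb E\|x-x^*(u^*)\|^2\le(1+L_{\mathsf{eq}})^2\varepsilon .$$
*It uses $O(\varepsilon^{-1}+d\log(1/\varepsilon))$ epochs. The number of agent updates is*
$$O\big(\sigma_{\mathsf a}^2d^2\varepsilon^{-3/2}+\varepsilon^{-1}+d\log^2(d/\varepsilon)\big)=O(d^2\varepsilon^{-3/2}).$$

### 4.2. Agents That Rarely Restart

**Theorem 4.2.** *Suppose Assumptions 2.1 and 2.2 hold and the agents run (SGP).*

- *(a) There is a nonincreasing schedule, independent of $\varepsilon$, under which Algorithm 1 attains $\mathbb E\|\widehat u-u^*\|^2\le\varepsilon$ and $\mathbb E\|x-x^*(u^*)\|^2=O(\varepsilon)$ in $O(d^2\varepsilon^{-3/2}\log(d/\varepsilon))$ updates.*
- *(b) For each $d$ and all sufficiently small $\varepsilon$, there is a schedule with at most $4d$ restarts under which the decision-maker can attain $\mathbb E\|\widehat u-u^*\|\le\sqrt\varepsilon$ in $O(d^2\varepsilon^{-3/2})$ updates.*
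- *(c) Fix $\beta\in(0,1)$ and let $\gamma_k=\bar\gamma(k+1)^{-\beta}$. For each $d$ and all sufficiently small $\varepsilon$, the guarantees in (a) can be attained in $O((d\varepsilon^{-3/2})^{1/\beta})$ updates.*

### 4.3. Matching Lower Bounds

Call an instance *normalized* if $\mathcal U=\mathbb B$ and it satisfies the assumptions with
$$\mu=\alpha=\tfrac12,\qquad \sigma_{\mathsf a}=L_{\mathsf H}=1,\qquad L_{\mathsf a}=L_{\mathsf{eq}}=L=G=\ell_*=R=2.$$
A possibly randomized strategy *fails* if $\mathbb P(\|\widehat u-u^*\|^2>\varepsilon)\ge p_\star$ on some normalized instance, where $p_\star>0$ is an absolute constant. Failure bounds both the first and second moments of the error from below, so it applies to all the criteria above.

In this subsection $d\ge2$, $\varepsilon\le\varepsilon_0(d)$, and $c,C>0$ are absolute constants. The first statement adapts known arguments and shows that Theorems 4.1 and 4.2(b) are optimal.

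**Proposition 4.3.** *Every strategy with at most $c/\varepsilon$ epochs fails. Against agents who use one stochastic gradient per update, every strategy with at most $cd^2\varepsilon^{-3/2}$ updates fails.*

**Theorem 4.4.** *Let the agents run (SGP) for $T$ updates. Allow the decision-maker to observe the whole trajectory and to choose both $u_k$ and $\gamma_k$ adaptively. Its strategy fails in each of the following cases.*

- *(a) It uses at most $d/16$ restarts and $T\le c\,d^2\varepsilon^{-3/2}\log(1/\varepsilon)$.*
- *(b) It uses no restarts and $\gamma_k>C\varepsilon^{3/2}$ for all $k<T$, however large $T$ is.*

Part (a) matches Theorem 4.2(a) in both $d$ and $\varepsilon$. Part (b) shows that the exponent $3/(2\beta)$ in Theorem 4.2(c) is optimal.

The hard game has four agents. The first follows $u$, the second remembers how far the first has moved, and the third is noisy. The fourth reveals $\mathcal L(u)$ only up to an error proportional to the distance of the other three from equilibrium. The third agent forces small steps, and the second forces a logarithmic wait after each substantial move.

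*Remark 4.5 (Decision-Dependent Environment).* If $\xi\sim\mathcal D_e(u)$, let each probe collect its own $\lceil\ell_*^2/(G\delta)^2\rceil$ samples. Proposition 3.2 and Theorem 4.2 then hold unchanged. Theorem 4.1 holds with $O(d^2\varepsilon^{-3/2})$ epochs and updates. The proofs cover this case.

## 5. Discussion

With $\Theta(d)$ restarts, learning agents cost no more than a noisy value oracle. Without restarts, they cost one additional logarithmic factor under the best schedule, and a larger power of $1/\varepsilon$ under the schedules $k^{-\beta}$ with $\beta<1$.

We have not optimized the dependence on condition numbers or on $B/b$. For the schedules $k^{-\beta}$, our bounds match in $\varepsilon$ but not in $d$. Theorem 4.4 requires $\varepsilon$ to be very small in terms of $d$, and it concerns a step size shared by all agents. Its games have state-dependent noise and no uniform bound on the second derivatives of $\omega_u$. The model permits both features, and stronger assumptions might allow faster rates.

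## References

- Akhavan, A., Chzhen, E., Pontil, M., and Tsybakov, A. B. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. *JMLR* 25, 2024.
- Chayti, E. M., Mirrokni, A., and Jaggi, M. Partially informed stochastic optimization via zeroth-order residual tracking. arXiv:2610.13871, 2026.
- Flaxman, A., Kalai, A., and McMahan, H. B. Online convex optimization in the bandit setting. *SODA*, 2005.
- Frankel, E., Kulkarni, K., Drusvyatskiy, D., Oh, S., and Ratliff, L. J. Finite-time convergence rates in stochastic Stackelberg games with smooth algorithmic agents. *ICML*, 2025.
- Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
- Loginov, T., et al. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.
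- Maheshwari, C., et al. Follower agnostic methods for Stackelberg games. arXiv:2302.01421, 2023.
- Polyak, B. T. and Tsybakov, A. B. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission* 26, 1990.
- Shamir, O. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR* 18, 2017.
- Suvorikova, A., et al. Wall-clock complexity for zeroth-order optimization with tunable oracle fidelity. arXiv:2605.31346, 2026.
- Whitney, H. Analytic extensions of differentiable functions defined in closed sets. *Trans. AMS* 36, 1934.
- Yu, Q., Wang, Y., Huang, B., Lei, Q., and Lee, J. D. Stochastic zeroth-order optimization under strongly convexity and Lipschitz Hessian: minimax sample complexity. *NeurIPS*, 2024.
- Zhang, H., et al. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276, 2026.

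## A. Extended Related Work

**Stackelberg Games with Unknown Followers.** The model and the use of stage-wise agents are due to Frankel et al. (2025). Maheshwari et al. (2023) also use zeroth-order updates against unknown followers. Chayti et al. (2026) combine a known gradient component with function values for nonconvex objectives. Suvorikova et al. (2026) study value oracles whose accuracy has a price. In (SGP), that price also depends on earlier step sizes, which is the source of the logarithm in Theorem 4.4.

**Highly Smooth Zeroth-Order Optimization.** The exponent $3/2$ goes back to Polyak and Tsybakov (1990). Akhavan et al. (2024) obtain the factor $d^2$ using the Poincaré inequality. Zhang et al. (2026) and Loginov et al. (2026) prove that it is necessary.

Our estimator is closest to the random-frame differences of Loginov et al., which also tolerate bounded adversarial errors. We make the queries feasible by applying Richardson extrapolation to the shrinkage of Flaxman et al. (2005). The dimension-free variance bound follows the symmetrization idea of Shamir (2017). The pilot-then-Newton design of Theorem 4.2(b) appears in Yu et al. (2024).

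**Lower Bound Techniques.** We take the radially truncated linear objectives from Zhang et al. (2026), and the second claim of Proposition 4.3 is their bound restated for agents. Lemma D.1 is the van Trees argument (Gill and Levit, 1995) in a data-dependent subspace. The interpolation across scales follows the pattern of Whitney (1934), and randomly shifted grids are standard.

## B. Proofs for the Cost of a Gradient

*Proof of Lemma 3.1.* The map $x\mapsto x-\gamma_l\omega_u(x)$ has squared Lipschitz constant at most $1-2\mu\gamma_l+L_{\mathsf a}^2\gamma_l^2\le1-\mu\gamma_l$. Its composition with the projection fixes $x^*(u)$. Hence $E_l=\mathbb E\|x_l-x^*(u)\|^2$ satisfies $E_{l+1}\le(1-\mu\gamma_l)E_l+\gamma_l\gamma\sigma_{\mathsf a}^2$. Subtract $\gamma\sigma_{\mathsf a}^2/\mu$ from both sides and iterate. ∎

**Lemma B.1.** *If $f$ is odd and $K$-Lipschitz on $\mathbb B$, a uniformly random orthonormal basis satisfies $\mathbb E\sum_if(v_i)^2\le2K^2$.*

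*Proof.* Each $v_i$ is uniform on the sphere, so $f(v_i)$ has mean zero. For $d\ge2$, the Poincaré inequality on the sphere gives $\operatorname{Var}f(v_i)\le K^2/(d-1)$. For $d=1$, oddness gives $|f(\pm1)|\le K$. ∎

*Proof of Proposition 3.2.* Let $F_\xi(u')=\ell(u',x^*(u'),\xi)$ and $\bar F=\frac1n\sum_sF_{\xi_s}$. The $v_i$-coordinate of $\widehat g-\nabla\mathcal L(u)$ is
$$(\Delta\widehat F-\Delta\bar F)(v_i)+(\Delta\bar F-\Delta\mathcal L)(v_i)+\big(\Delta\mathcal L(v_i)-\langle\nabla\mathcal L(u),v_i\rangle\big).$$
We show that each of the three resulting vectors has $L^2$ norm at most $\eta/3$.

**Tracking error.** At each probe, $\|\widehat F-\bar F\|_{L^2}\le G\delta$. The absolute weights in $\Delta$ sum to $10/(4hb)$. The first vector therefore has norm at most $2.5\sqrt d\,G\delta/(hb)\le\eta/3$. This step needs neither independence nor unbiasedness of the agents' errors.

**Sampling error.** Each $F_\xi$ is $\bar G$-Lipschitz, so $\Delta F_\xi$ is odd and $3\bar G$-Lipschitz. The samples are independent of $u$ and the basis, and $\mathbb E_\xi\Delta F_\xi=\Delta\mathcal L$. By Lemma B.1, the second vector has squared norm at most
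$$\frac1n\,\mathbb E\sum_i\Delta F_\xi(v_i)^2\le\frac{18\bar G^2}{n}\le\frac{\eta^2}9.$$
In the setting of Remark 4.5, each probe instead has $\|\bar F-\mathcal L\|_{L^2}\le G\delta$, and the computation for the tracking error applies.

**Discretization error.** The function $v\mapsto\Delta\mathcal L(v)-\langle\nabla\mathcal L(u),v\rangle$ is odd. Its gradient is the average, over the two vectors $y=\pm bv-u$, of
$$2\nabla\mathcal L(u+hy)-\nabla\mathcal L(u+2hy)-\nabla\mathcal L(u)=\int_0^h\big[\nabla^2\mathcal L(u+sy)-\nabla^2\mathcal L(u+(s+h)y)\big]y\,ds.$$
Since $\|y\|\le2B$, this has norm at most $4L_{\mathsf H}B^2h^2$. Lemma B.1 bounds the third vector by $6L_{\mathsf H}B^2h^2=\eta/3$. ∎

## C. Proofs of the Upper Bounds

The map $u\mapsto\operatorname{proj}_{\mathcal U}(u-\nabla\mathcal L(u)/L)$ is a $(1-\alpha/L)$-contraction that fixes $u^*$. If every probe meets its tolerance, Proposition 3.2 and induction give
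$$\|\bar u_{t+1}-u^*\|_{L^2}\le(1-\alpha/L)r_t+\eta_t/L=r_{t+1}.$$
Thus $\mathbb E\|\widehat u-u^*\|^2\le\varepsilon$, and it remains to count epochs and updates.

Let $\delta_t$ and $n_t$ be the values in (1) for $\eta_t$. The accuracies $\eta_t$ decrease geometrically to order $\sqrt\varepsilon$, and $\delta_t^{-2}\asymp d\eta_t^{-3}$. Hence
$$N=O\big(\log\tfrac1\varepsilon\big),\qquad\sum_{t\le N}n_t=O(\varepsilon^{-1}),\qquad\sum_{t\le N}4d\,\delta_t^{-2}=O(d^2\varepsilon^{-3/2}).\tag{2}$$
Up to a constant, the last sum also bounds the sampling cost in Remark 4.5.

*Proof of Theorem 4.1.* Each probe begins within $L^2$ distance $R+1+2BL_{\mathsf{eq}}$ of its equilibrium. Run its sampling epochs first. By Definition 2.3(1), the distance stays below
$$\bar R=R+1+2BL_{\mathsf{eq}}+\sigma_{\mathsf a}\sqrt{C_{\mathsf a}/(1-\rho^2)}.$$
One epoch from Definition 2.3(2) then completes the probe. Iteration $t$ therefore takes $n_t+4d$ epochs and $n_t+4d\cdot O(\log(2\bar R/\delta_t)+\sigma_{\mathsf a}^2\delta_t^{-2})$ updates. Summing with (2) gives both counts. A last probe at $\widehat u$ with tolerance $\sqrt\varepsilon$ gives $\|x-x^*(u^*)\|_{L^2}\le(1+L_{\mathsf{eq}})\sqrt\varepsilon$. ∎

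*Proof of Theorem 4.2.* Take $\bar R=R+1+2BL_{\mathsf{eq}}+\sigma_{\mathsf a}\sqrt{\bar\gamma/\mu}$. Sampling updates are appended to a probe at its last step size.

**(a)** Use constant probes with step size $\gamma(\delta_t)$ throughout iteration $t$. This schedule is nonincreasing and does not depend on $\varepsilon$. Each probe takes $O(\delta_t^{-2}\log(d/\varepsilon))$ updates, so (2) gives the count. The last probe uses the tolerance $\delta_N=O(\sqrt\varepsilon)$.

**(b)** First run (a) with target $\varepsilon^{2/3}$ to obtain $\tilde u$. Put $s=\varepsilon^{1/5}$. Using constant probes, call $\mathtt{Grad}$ with accuracy $s^2$ at the feasible points $(1-s)\tilde u$ and $(1-s)\tilde u+sbe_i$ for $i\le d$. For small $\varepsilon$ this accuracy is finer than all earlier ones, so no restart has occurred. The cost so far is $O_d(\varepsilon^{-6/5}\log(1/\varepsilon))$.

The $i$th difference of exact gradients, divided by $sb$, is within $2L_{\mathsf H}Bs$ of $\nabla^2\mathcal L(\tilde u)e_i$. The estimated quotients thus form a matrix whose Frobenius error has $L^2$ norm $O_d(s)$. Let $\widehat H$ be its Frobenius projection onto the symmetric matrices $H\succeq\alpha I$. The projection does not increase the error.

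Next compute $\widehat g=\mathtt{Grad}(\tilde u,\alpha\sqrt\varepsilon/2)$ with staged probes. This takes at most $4d$ restarts and $O(d^2\varepsilon^{-3/2})$ updates. Let $\widehat u$ minimize $\langle\widehat g,z-\tilde u\rangle+\frac12\langle z-\tilde u,\widehat H(z-\tilde u)\rangle$ over $z\in\mathcal U$. Adding the optimality conditions of $\widehat u$ and $u^*$ gives
$$\begin{aligned}\alpha\|\widehat u-u^*\|&\le\|\widehat g+\widehat H(u^*-\tilde u)-\nabla\mathcal L(u^*)\|\\&\le\|\widehat g-\nabla\mathcal L(\tilde u)\|+\|\widehat H-\nabla^2\mathcal L(\tilde u)\|\,\|\tilde u-u^*\|+\tfrac12L_{\mathsf H}\|\tilde u-u^*\|^2.\end{aligned}$$
By Cauchy–Schwarz, the expectation of the right side is at most $\alpha\sqrt\varepsilon/2+O_d(\varepsilon^{8/15})$. This is at most $\alpha\sqrt\varepsilon$ for small $\varepsilon$.

**(c)** Hold the action $0$ until the first $k_0$ with $\gamma_{k_0}\le\gamma(\delta_N)$. Then $k_0\asymp(d\varepsilon^{-3/2})^{1/\beta}$, and by Lemma 3.1 the next probe starts within distance $\bar R$. Now run Algorithm 1 with tolerance $\delta_N$ in every probe. On $[k_0,2k_0]$ the step sizes lie in $[\gamma(\delta_N)/3,\gamma(\delta_N)]$. By Lemma 3.1, all probes together need $O_d(\varepsilon^{-3/2}\log^2(1/\varepsilon))$ such updates. This is at most $k_0$ for small $\varepsilon$, because $\beta<1$. ∎

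## D. Proofs of the Lower Bounds

### D.1. The Objectives and an Information Inequality

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$, vanishes on $[2,\infty)$, and satisfies $|\psi'|\le2$. For $\eta\le1/4$ and $\|\theta\|\le\eta$, define
$$\varphi(u)=\psi(\|u\|/\sqrt\eta)\,u,\qquad g_\theta(u)=\langle\theta,\varphi(u)\rangle .$$
Then $\|\varphi\|\le2\sqrt\eta$ and $|g_\theta|\le2\eta^{3/2}$. Outside the unit ball, the first three derivatives of the Euclidean norm have dimension-free operator norms. Rescaling therefore gives $\|\nabla^ig_\theta\|_{\rm op}\le C_\psi\eta^{(3-i)/2}$ for $i=1,2,3$, with $C_\psi$ absolute.

Put $a=\min\{1/26,1/C_\psi\}$. The objective
$$\mathcal L_\theta(u)=\tfrac12\|u\|^2-ag_\theta(u)$$
satisfies Assumption 2.2(b) with the normalized constants, and its minimizer is $a\theta$. Set $c_1=200^{-2}$ and $p_\star=c_1/16$. From now on $\eta$ is defined by $\varepsilon=a^2c_1\eta^2/2$.

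Let $\nu(t)=\cos^2(\pi t/2)\mathbf 1\{|t|\le1\}$. This is a $C^1$ density, and its score $\nu'/\nu$ has mean zero and variance $\pi^2$. Draw the coordinates of $\sqrt d\,\theta/\eta$ independently from $\nu$. The score $S_0$ of this prior satisfies $\|S_0\|_{L^2}=\pi d/\eta$.

**Lemma D.1.** *Suppose $\theta$ and the data $Y$ have a joint density $P(\theta,Y)$ that is $C^1$ in $\theta$, and let $S=\nabla_\theta\log P$. Let $\Pi=\Pi(Y)$ be an orthogonal projector of rank at least $d/4$ with $\|\Pi S\|_{L^2}\le50d/\eta$. Then every $\widehat u=\widehat u(Y)$ satisfies $\mathbb P(\|\widehat u-a\theta\|^2>\varepsilon)\ge2p_\star$.*

*Proof.* Let $\widehat\theta$ be the projection of $\widehat u/a$ onto $\eta\mathbb B$. For fixed $Y$, the density has compact support in $\theta$. Integration by parts gives
$$\int\langle\widehat\theta-\theta,\Pi\nabla_\theta P\rangle\,d\theta=\operatorname{tr}(\Pi)\int P\,d\theta.$$
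Integrating over $Y$ and applying Cauchy–Schwarz yields $d/4\le\|\widehat\theta-\theta\|_{L^2}\cdot50d/\eta$. Thus $\mathbb E\|\widehat\theta-\theta\|^2\ge c_1\eta^2$. Since $\|\widehat\theta-\theta\|\le2\eta$, the event $\|\widehat\theta-\theta\|^2>c_1\eta^2/2$ has probability at least $c_1/8$. Finally, $\|\widehat u-a\theta\|\ge a\|\widehat\theta-\theta\|$. ∎

*Proof of Proposition 4.3.* For epochs, take a fixed agent game and $\ell=\frac12\|u-\xi e_1\|^2$, where $\xi\in\{\pm1\}$ has mean $\pm2\sqrt\varepsilon$. An $\varepsilon$-accurate output identifies the sign of the mean. Each epoch contributes $O(\varepsilon)$ to the Kullback–Leibler divergence between the two cases. By Pinsker's inequality, $c/\varepsilon$ epochs leave an error probability of at least $1/4$ in one of them.

For updates, take one agent with action $q\in[-1,1]$, cost $\frac12(q-ag_\theta(u))^2$ and standard Gaussian noise $\phi_k$. Let $\ell=\frac12\|u\|^2-q$. The interaction is a function of the random seeds and the variables $ag_\theta(u_k)-\phi_k$. The score increments are orthogonal, so $\mathbb E\|S\|^2\le\pi^2d^2/\eta^2+4\eta T$. If $T\le d^2/\eta^3$, Lemma D.1 applies with $\Pi=I$. ∎

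### D.2. The Hard Game

We turn to Theorem 4.4(a). Throughout, $\eta$ is sufficiently small in terms of $d$. Set
$$\Lambda=\tfrac18\log(1/\eta),\qquad M=e^{2\Lambda}=\eta^{-1/4},\qquad\zeta_j=2^{1-j}\eta^{3/2}.$$
It suffices to prove failure when
$$T\le d^2\Lambda/(8\eta^3).\tag{3}$$
Let $J\ge2$ be the least integer with $2\zeta_J\le T^{-1/2}$. Then $J=O_d(\log(1/\eta))$.

**Noisy copies of $g_\theta$.** For each *level* $1\le j<J$, draw an independent shift $s_j$ uniformly from $[0,1)^d$ and define
$$z_j(u)=M^2\zeta_j\big\lfloor u/(M^2\zeta_j)+s_j\big\rfloor ,$$
with the floor taken coordinatewise. The map $z_j$ is constant on cubes of side $M^2\zeta_j$, which we call *cells*, and $\|z_j(u)-u\|\le\sqrt d\,M^2\zeta_j$. To each grid point $z$ attach the value
$$Y_{j,z}=g_\theta(z)+\zeta_jZ_{j,z},$$
where the variables $Z_{j,z}$ are independent with density $\nu$.

Let $\tilde g_j$ be the convolution of $u\mapsto Y_{j,z_j(u)}$ with a fixed smooth probability kernel, rescaled to be supported in $M\zeta_j\mathbb B$. If $\|u'-u\|\le M\zeta_j$, then
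$$|Y_{j,z_j(u')}-g_\theta(u)|\le\zeta_j+C_\psi\eta(\sqrt d\,M^2+M)\zeta_j\le2\zeta_j .$$
The gradient of the kernel integrates to zero and has $L^1$ norm $O_d(1/(M\zeta_j))$. Hence $\|\nabla\tilde g_j\|=O_d(1/M)$. Setting $\tilde g_0=0$ and $\tilde g_J=g_\theta$, we have for every realization
$$|\tilde g_j-g_\theta|\le2\zeta_j,\qquad\|\nabla\tilde g_j\|\le1\qquad(0\le j\le J).\tag{4}$$

**Interpolating between levels.** For $D\ge0$, put
$$\Phi(u,D)=\sum_{j=1}^J\psi(D/\zeta_j)\big(\tilde g_j(u)-\tilde g_{j-1}(u)\big).$$
This equals $g_\theta(u)$ for $D\le\zeta_J$ and vanishes for $D\ge2\zeta_1$. For $D\in[\zeta_j,2\zeta_j]$ it equals $\tilde g_{j-1}+\psi(D/\zeta_j)(\tilde g_j-\tilde g_{j-1})$. By (4), we have $|\Phi|\le1$, $\|\nabla_u\Phi\|\le1$ and $|\partial_D\Phi|\le12$.

Call a level $j\ge1$ *active* if $D<2\zeta_j$. The value $\Phi(u,D)$ involves $\tilde g_j$ only for active levels.

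**The agents.** Four agents choose $y\in\mathbb B\subset\mathbb R^d$, $w\in[0,1]$, $p$ in the unit disc of $\mathbb R^2$, and $q\in[-1,1]$. With $D=\|(y-u,w,p)\|$, their costs are
$$\tfrac12\|y-u\|^2,\qquad\tfrac12\Big(w-a\sqrt{\|y-u\|^2+\zeta_J^2}\Big)^2,\qquad\tfrac12\|p\|^2,\qquad\tfrac12\big(q-a\Phi(u,D)\big)^2 .$$
The costs are smooth, because $\Phi$ is constant in $D$ near $D=0$. The map $x\mapsto x-\omega_u(x)$ is $13a$-Lipschitz, and $13a\le\frac12$. So $\omega_u$ is $\frac12$-strongly monotone and $2$-Lipschitz. It is also $2$-Lipschitz in $u$.

The equilibrium is $x^*(u)=(u,a\zeta_J,0,ag_\theta(u))$. The loss $\ell=\frac12\|u\|^2-q$ therefore gives $\mathcal L=\mathcal L_\theta$.

Start from $y_0=0$, $w_0=q_0=0$ and $\|p_0\|=1$. Only the third agent is noisy. Its noise is a unit vector orthogonal to $p_k$ with an independent fair sign. Every realization is a normalized instance, and the projection in (SGP) never acts.

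### D.3. Decomposing a Trajectory into Blocks

The facts in this subsection hold on every trajectory and do not involve $q$. Let $K\le d/16$ be the number of restarts. They divide time into $K+1$ *runs* with nonincreasing step sizes.

Put $\varrho_k=\|p_k\|^2$, so that $D_k^2\ge\varrho_k$. Orthogonality of the noise gives
$$\varrho_{k+1}=(1-\gamma_k)^2\varrho_k+\gamma_k^2\ge\frac{\varrho_k}{1+\varrho_k}.$$
Hence $\varrho_k\ge1/(k+1)$, and level $J$ is not active at any step $k<T$.

Call step $k$ *transient* if $\varrho_k<\gamma_k/4$. If step $k$ is not transient, then $\varrho_{k+1}\ge(1-2\gamma_k)\gamma_k/4+\gamma_k^2\ge\gamma_k/4$. The transient steps of a run therefore form an initial segment, which is empty in the first run.

At a transient step, $\varrho_{k+1}\ge\varrho_k+\gamma_k^2/2$. If step $k$ is transient in a run that starts at step $i$, it follows that
$$\gamma_k/4>\varrho_k\ge\gamma_k\Gamma(i,k)/2,\qquad\text{so}\qquad\Gamma(i,k)<\tfrac12\le\Lambda .$$

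Classify the other steps as follows:

- *silent* if $\gamma_k>16\eta^3$;
- *coarse* if $\eta^3/d<\gamma_k\le16\eta^3$;
- *fine* if $\gamma_k\le\eta^3/d$.

At a step that is not transient,
$$\text{level $j$ is active}\ \Longrightarrow\ \gamma_k<16\zeta_j^2.\tag{5}$$
In particular, no level is active at a silent step.

Make each transient segment one *block*. Cut each coarse or fine segment into blocks by closing a block as soon as its step sizes sum to more than $\Lambda$. The last block of a segment may be incomplete. If a block starts at step $i$, then $\Gamma(i,k)\le\Lambda$ for all of its steps $k$. We call $A=y_i$ its *anchor*. The type of step $k$, and whether it starts a block, are determined by $\gamma_0,\dots,\gamma_k$.

**Lemma D.2.** *Under (3), the following hold.*

- *(a) If level $j$ is active at a step $k$ of a block with anchor $A$, then $\|u_k-A\|\le4M\zeta_j/a$.*
- *(b) At most $3d/4$ blocks are transient or fine, and there are at most $3d^2$ blocks in all.*
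- *(c) The sum of $\zeta_j^{-2}$ over all pairs consisting of a coarse block and a level $j$ active in it is at most $44d^2/\eta^3$.*

*Proof.* (a) The updates give $w_{l+1}\ge(1-\gamma_l)w_l+a\|y_{l+1}-y_l\|$. Since $1-\gamma_l\ge e^{-2\gamma_l}$ and $w_i\ge0$,
$$w_k\ge ae^{-2\Lambda}\sum_{l=i}^{k-1}\|y_{l+1}-y_l\|\ge\frac aM\|y_k-A\|.$$
Thus $\|u_k-A\|\le(1+M/a)D_k\le4M\zeta_j/a$.

(b) There are at most $K$ transient blocks. There are at most $K+1+T\eta^3/(d\Lambda)\le K+1+d/8$ fine blocks. Together they number at most $1+d/4\le3d/4$. The coarse blocks number at most $K+1+16\eta^3T/\Lambda\le K+1+2d^2$. The total is at most $3d^2$.

(c) Let $\gamma^{\rm end}$ be the last step size of a coarse block. By (5) and a geometric sum, the block contributes at most $22/\gamma^{\rm end}$. Unless it is one of the last two coarse blocks of its run, its successor is complete and so contains more than $\Lambda/\gamma^{\rm end}$ steps. For the last two, $1/\gamma^{\rm end}<d/\eta^3$. Therefore
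$$\sum_{\text{coarse blocks}}\frac1{\gamma^{\rm end}}\le\frac T\Lambda+\frac{2(K+1)d}{\eta^3}\le\frac{2d^2}{\eta^3}.\qquad∎$$

### D.4. Reducing Each Block to One Value per Level

Define an *ideal process* with the same strategy and the same randomness, and with one change. When computing $\Phi(u_k,D_k)$, replace $\tilde g_j(u_k)$ by $Y_{j,z_j(A)}$ for each active level $j$, where $A$ is the current anchor. Lemma D.2 also holds for this process.

**Lemma D.3.** *The real and ideal trajectories coincide with probability $1-o(1)$ as $\eta\to0$, uniformly over strategies.*

*Proof.* Call a point *$j$-bad* if it lies within $(1+4/a)M\zeta_j$ of the boundary of a level-$j$ cell. Suppose no anchor of the ideal process is bad at any level. By Lemma D.2(a), whenever level $j$ is active, the ball of radius $M\zeta_j$ around $u_k$ lies in the anchor's cell. Then $\tilde g_j(u_k)=Y_{j,z_j(A)}$, and the two trajectories agree by induction on $k$.

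The anchors depend on the shifts, so we bound the probability of a bad anchor by counting. Fix $j$ and condition on all randomness except $s_j$. The ideal process depends on $s_j$ only through the grid points $z_j(A)$ of its successive anchors. Given the earlier grid points, the next anchor is determined, and its grid point has at most $2^d$ possible values.

All anchors thus lie in a set of at most $3d^2\,2^{3d^3}$ points that does not depend on $s_j$. A fixed point is $j$-bad with probability at most $2d(1+4/a)/M$. A union bound over points and levels gives $O_d(J/M)=o(1)$. ∎

### D.5. Proof of Theorem 4.4

**Part (a).** Consider the ideal process. Let its data consist of the decision-maker's seed, the noise signs, all shifts, and the values $Y_{j,z}$ in the order of their first use. The data determine the trajectory, the blocks and the output.

Each block uses at most one new value per level. Pad the list to length $3d^2J$ with independent draws from $\nu$. Given $\theta$ and the earlier data, the $t$th new value is $g_\theta(z_t)+\zeta_{j_t}Z_t$. Here $(j_t,z_t)$ and the type of the current block are determined by the earlier data, and $Z_t$ is a fresh draw from $\nu$. The joint density is therefore $C^1$ in $\theta$, with score
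$$S=S_0-\sum_t\frac{\varphi(z_t)}{\zeta_{j_t}}\,\frac{\nu'(Z_t)}{\nu(Z_t)}=S_0+S_1+S_2 .$$
The sum omits the padding. The term $S_1$ collects the values first used in coarse blocks, and $S_2$ collects those first used in transient or fine blocks.

The terms of $S_1$ are martingale differences. By Lemma D.2(c) and $\|\varphi\|^2\le4\eta$,
$$\mathbb E\|S_1\|^2\le\pi^2\cdot4\eta\cdot44d^2/\eta^3\le(14\pi d/\eta)^2 .$$

Let $\Pi$ project onto the orthogonal complement of the anchors of the transient and fine blocks. It is a function of the data, and its rank is at least $d/4$ by Lemma D.2(b). Consider a term of $S_2$ whose block has anchor $A$. Since $\Pi A=0$ and $\varphi(z_t)$ is $z_t$ times a number in $[0,1]$,
$$\|\Pi\varphi(z_t)\|\le\|z_t-A\|\le\sqrt d\,M^2\zeta_{j_t}.$$
This bound holds on every trajectory. The triangle inequality in $L^2$ then gives
$$\|\Pi S_2\|_{L^2}\le3d^2J\cdot\pi\sqrt d\,M^2=O_d\big(\eta^{-1/2}\log(1/\eta)\big)\le d/\eta .$$

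Combining the three terms, $\|\Pi S\|_{L^2}\le(15\pi+1)d/\eta\le50d/\eta$. By Lemma D.1, the ideal process has $\|\widehat u-u^*\|^2>\varepsilon$ with probability at least $2p_\star$. By Lemma D.3, the real process has this error with probability at least $p_\star$. That probability is an average over normalized instances, so the strategy fails on one of them.

**Part (b).** Use the same game with $J=2$, and choose $C$ so that $C\varepsilon^{3/2}=16\eta^3$. With no restarts there are no transient steps, so every step is silent. Hence $\Phi(u_k,D_k)=0$ for all $k<T$, and the trajectory is independent of $\theta$. Lemma D.1 applies with $S=S_0$ and $\Pi=I$. ∎
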